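# A characterization of the bounded functionals for which the delta method holds uniformly in P

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\nu$ be a bounded functional, defined on all probability measures and measurable on weighted samples, with values in $\ell_\infty(T)$ for a countable set $T$. We show that the plug-in estimator $\nu(\mathbb P_n)$ is coordinatewise asymptotically linear and satisfies the functional central limit theorem, uniformly in $P$, if and only if three conditions hold. Its bias is uniformly $o(n^{-1/2})$; $\nu$ is uniformly differentiable along $\chi^2$-perturbations of $P$; and the derivatives at finitely supported $P$ are uniformly pregaussian. The second condition is automatic if the bias is uniformly $O(n^{-\alpha})$ for some $\alpha>1/2$. For linear $\nu$ this is the Giné–Zinn characterization of countable uniform Donsker classes. We give a functional that satisfies the conditions but, at the uniform law, is not compactly differentiable with respect to any Donsker class. We also give a Hellinger-regular plug-in estimator for which the bootstrap fails.

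*Key words and phrases:* bias, bootstrap, delta method, maximal inequality, regular estimator, uniform Donsker class.

**Outline**

0. Introduction
1. Main results
2. Examples
3. Proofs: single coordinates
4. Proofs: the maximal inequality
5. Proofs: equicontinuity

## 0. Introduction

Sheehy and Wellner (1988) raised two questions about the empirical measure $\mathbb P_n$.

I. When do its limit theorems hold uniformly in $P$?

II. When does the delta method apply to a nonlinear functional $\nu(\mathbb P_n)$, if $P$ may vary with $n$?

They gave sufficient conditions: an entropy bound for I, and compact differentiability with respect to a Donsker class for II. When $P$ ranges over all laws, question I was settled by Giné and Zinn (1991). A bounded, suitably measurable class is uniformly Donsker exactly when its Brownian bridges at finitely supported $P$ are uniformly bounded and equicontinuous. See also Sheehy and Wellner (1992).

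Work on question II has mostly refined the sufficient conditions; see Dudley (1990), Belloni et al. (2017), Beutner and Zähle (2016), and Jourdain and Tse (2021). There are partial converses. Van der Vaart (1991) derives pathwise differentiability from regularity. Fang and Santos (2019) derive differentiability from bootstrap consistency, for directionally differentiable maps. Kasy (2019) gives sufficient conditions and necessary conditions for uniformity in finite dimensions. We know of no nonlinear counterpart of the Giné–Zinn theorem.

Theorem 1.1 provides one, for bounded functionals of an unrestricted $P$. Its conditions involve no norm on measures for which the empirical process is tight, and no stochastic remainder. They concern one expectation, one derivative, and Gaussian vectors of finite rank. Complexity is measured separately at each $P$, and only in $L_2(P)$. In particular, the influence functions at different $P$ need not lie in a common Donsker class.

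The main difficulty is to bound $\sup_t|\nu_t(\mathbb P_n)-\nu_t(P)|$ by Gaussian averages of the derivative. The rotation argument of Pisier (1986) does this for Gaussian inputs. Its analogue on the discrete cube loses a logarithm in $\ell_\infty$ (Talagrand, 1993); see Ivanisvili, van Handel and Volberg (2020). We avoid any loss by using the bias condition. Repeated resampling makes the weights of the observations into branching processes. Rotation allows us to exchange weights among the surviving observations, and we use these exchanges to drive a prescribed fraction of the sample to extinction. The estimator therefore hardly depends on that fraction.

The results are stated in section 1 and illustrated in section 2. Sections 3–5 contain the proofs.

## 1. Main results

Let $(A,\mathcal A)$ be a measurable space with measurable singletons. Let $\mathbf M$ be the set of all probability measures on it, and $\mathbf M_0$ the set of finitely supported ones. For $X_1,\dots,X_n$ iid $P$, put $\mathbb X_n=\sqrt n(\mathbb P_n-P)$. Write $\|\cdot\|_P$ for the $L_2(P)$ norm and $L_2^0(P)$ for the functions in $L_2(P)$ with mean zero.

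**Standing assumptions.** The set $T$ is countable, $\nu=(\nu_t)_{t\in T}$ is defined on $\mathbf M$, and $|\nu_t|\le1$. For each $t$ and $n$, $\nu_t(\sum_{i\le n} w_i\delta_{x_i})$ is measurable in $(x,w)$.

Put
$$\mathbb Y_n=\sqrt n\,(\nu(\mathbb P_n)-\nu(P)),\qquad b_n=\sup_{t,P}|E_P\nu_t(\mathbb P_n)-\nu_t(P)| .$$
Given $\psi_{t,P}\in L_2^0(P)$, let $Z_P$ be the centered Gaussian process with covariance $c_P(s,t)=P(\psi_{s,P}\psi_{t,P})$. Let $\tau_P(s,t)=\|\psi_{s,P}-\psi_{t,P}\|_P$. The family $\{Z_P:P\in\mathbf P\}$ is *uniformly pregaussian* if
$$\sup_{P\in\mathbf P}E\|Z_P\|_T<\infty \tag{1.1}$$
and
$$\lim_{\delta\downarrow0}\ \sup_{P\in\mathbf P}E\sup_{\tau_P(s,t)\le\delta}|Z_P(s)-Z_P(t)|=0. \tag{1.2}$$
Let $d_{BL}$ be the bounded Lipschitz distance between laws on $\ell_\infty(T)$, with outer expectations where needed.

**Definition 1.1.** We say that $\nu$ *obeys the delta method uniformly* if there are $\psi_{t,P}\in L_2^0(P)$, square integrable uniformly in $(t,P)$, such that:

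(i) $\mathbb Y_n(t)-\mathbb X_n(\psi_{t,P})\to0$ in probability, uniformly in $(t,P)$.

(ii) $\{Z_P:P\in\mathbf M\}$ is uniformly pregaussian, and $\sup_Pd_{BL}(\mathbb Y_n,Z_P)\to0$.

For $\nu_t(P)=P(f_t)$, this says that $\{f_t\}$ is a uniform Donsker class.

Let $\mathcal H_P(\eta)=\{h\in L_2^0(P):h\ge-1,\ \|h\|_P\le\eta\}$, and let $P_h$ have density $1+h$ with respect to $P$.

**Theorem 1.1.** *The functional $\nu$ obeys the delta method uniformly if and only if the following conditions hold.*

**(B)** $b_n=o(n^{-1/2})$.

**(D)** *There are $\psi_{t,P}\in L_2^0(P)$ such that, as $\eta\downarrow0$,*
$$\sup_{t,P}\ \sup_{h\in\mathcal H_P(\eta)}|\nu_t(P_h)-\nu_t(P)-P(h\psi_{t,P})|=o(\eta).$$

**(G)** *$\{Z_P:P\in\mathbf M_0\}$ is uniformly pregaussian.*

*The functions in* (D) *are then those of definition 1.1. Moreover, under* (B) *and* (D), *$\sup_{n,P}E\|\mathbb Y_n\|_T<\infty$ if and only if* (1.1) *holds for $\mathbf M_0$.*

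A slightly smaller bias forces differentiability.

**Theorem 1.2.** *Suppose $b_n=O(n^{-\alpha})$ for some $\alpha>1/2$. Then* (D) *holds, and the remainder in* (i) *is uniformly $O(n^{-(2\alpha-1)/(4\alpha+2)})$ in $L_2$. Hence $\nu$ obeys the delta method uniformly if and only if* (G) *holds.*

Condition (B) is needed for any uniform limit theorem, linear or not.

**Theorem 1.3.** *Suppose the laws of $\mathbb Y_n(t)$ converge in the Prohorov metric, uniformly in $(t,P)$. Then* (B) *holds, and every limit is a centered normal law, possibly degenerate.*

**Corollary 1.1.** *Assume* (B), (D) *and* (G).

(a) *If $P_n\to P_0$ in Hellinger distance, then $\mathbb Y_n\Rightarrow Z_{P_0}$ under $P_n$.*

(b) *Let $\mathbb P_m^\#$ be the empirical measure of $m$ draws from $\mathbb P_n$. As $m\wedge n\to\infty$, the $d_{BL}$ distance between the conditional law of $\sqrt m(\nu(\mathbb P_m^\#)-\nu(\mathbb P_n))$ and the law of $Z_P$ tends to $0$ in outer probability, uniformly in $P$.*

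**Remarks and discussion.**

1. For finite $T$, condition (G) follows from (D). So a bounded real functional with bias $O(n^{-\alpha})$, $\alpha>1/2$, is uniformly asymptotically linear and can be bootstrapped. No smoothness or variance assumption is needed.

2. By Dudley's entropy bound, (G) follows from (D) and
$$\int_0^1\sup_{P\in\mathbf M_0}\sqrt{\log N(\varepsilon,\{\psi_{t,P}:t\in T\},L_2(P))}\,d\varepsilon<\infty .$$
This is a Pollard-type condition in which each class is tested against only one measure.

3. On $A=[0,1]$, the functional $\sum_xP\{x\}^{3/2}$ satisfies (D) and (G). Its bias at nonatomic $P$ is $n^{-1/2}$, so (B) cannot be dropped. The functional $|P[0,\frac12]-\frac12|$ shows that theorem 1.2 fails for $\alpha=1/2$.

4. The proofs apply the hypotheses at empirical measures and at their resamples. Like Giné and Zinn, we therefore treat the model of all laws. Unbounded functionals, and functionals such as quantiles that are regular only along special sequences, are not covered.

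## 2. Examples

**Example 1.** (U-processes). Let $k_t$, $t\in T$, be measurable symmetric kernels of order $r$, bounded by $1$, and let $\nu_t(P)=P^r(k_t)$. Then $b_n\le r^2/n$. The corresponding U- and V-statistics differ by at most $r^2/n$, and $\psi_{t,P}$ is the Hájek projection. By theorem 1.2, the U-process obeys the uniform central limit theorem of definition 1.1(ii) if and only if its Hájek projections satisfy (G). No condition on the degenerate components is required; compare Arcones and Giné (1993) for fixed $P$.

**Example 2.** (No Donsker class will do). Let $A=[0,1]$, with $P_0$ uniform. Let $I_l$ be the set of integers in $[2^l,2^{l+1})$. The Rudin–Shapiro polynomials provide signs $r_j$ with $|\sum_{j\in I_l}r_je^{2\pi ijx}|\le2^{(l+1)/2}$. Define the continuous kernel
$$K(x,y)=\sum_{l\ge1}l^{-2}2^{-l/2}\sum_{j\in I_l}r_j\cos2\pi j(x-y).$$
Put $k_P=\int K(\cdot,y)\,dP(y)$ and $v(P)=(Pk_P,\,Pk_P^2)\in\mathbb R^2$. Up to a constant factor, let $\nu(P)=|v(P)|^\alpha$ with $\alpha=3/5$.

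*The delta method holds uniformly.* The coordinates of $v(\mathbb P_n)$ are V-statistics with bounded kernels, and their influence functions have norm $O(\|k_P\|_P)$. So $d=v(\mathbb P_n)-v(P)$ satisfies
$$|Ed|\le C/n,\qquad E|d|^2\le C(|v|/n+n^{-2}),$$
where $v=v(P)$. If $|v|\le1/n$, the bias is at most $E|d|^\alpha=O(n^{-\alpha})$. Otherwise the same bound follows from
$$\big||v+d|^\alpha-|v|^\alpha-\alpha|v|^{\alpha-2}v\cdot d\big|\le C|v|^{\alpha-2}|d|^2 .$$
Thus theorem 1.2 applies.

*Compact differentiability fails.* Let $\mathbf F$ be any $P_0$-Donsker class. Choose $J_l\subset I_l$ with $|J_l|\ge2^{l-1}$ on which $r_j$ is constant. Let $D_l$ be the signed measure with density $\sum_{j\in J_l}\varepsilon_j\cos2\pi jx$.

For random signs $\varepsilon_j$, $E\|D_l\|_{\mathbf F}$ is at most a constant times the expected norm of the conditional mean of the $P_0$-bridge given its values at these cosines. This tends to $0$. Indeed it does so on any finite net, by Bessel's inequality, and conditioning does not increase the expected modulus of continuity. Hence we can fix signs with $\|D_l\|_{\mathbf F}\to0$.

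Now $Q_l=P_0+2^{-l}D_l$ is a probability measure, $\nu(P_0)=0$, and $|Q_lk_{Q_l}|\ge l^{-2}2^{-3l/2}/8$. Therefore
$$2^l(\nu(Q_l)-\nu(P_0))\to\infty .$$
So $\nu$ is not compactly differentiable at $P_0$ with respect to $\|\cdot\|_{\mathbf F}$, even tangentially as in definition 3.1 of Sheehy and Wellner (1988). Adding $\int\cos 2\pi x\,dP$ to $\nu$ makes the limit at $P_0$ nondegenerate and changes nothing else.

**Example 3.** (Hellinger regularity without the bootstrap). Sheehy and Wellner (1988, section 3, remark 1) asked for such an example. Let $A=[0,1]$, and take smooth $[0,1]$-valued functions $\chi$ and $\phi$ as follows. The function $\chi$ equals $1$ on $[1,1.1]$ and vanishes off $[0.9,1.2]$. The function $\phi$ vanishes on $[0,0.1]$ and equals $1$ on $[0.3,1]$. With $a_j=1.1^{-j}$, put
$$m_P(a)=\sum_xP\{x\}\chi(P\{x\}/a),\qquad \nu(P)=\frac1{40}\sum_{j\ge0}\phi(m_P(a_j))\,\phi(m_P(2a_j)).$$
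At most $40$ terms are nonzero.

If $P$ is nonatomic, then $\nu(P)=\nu(\mathbb P_n)=0$. For $\mathbb P_n^\#$, the atoms of size $1/n$ and those of size $2/n$ each carry mass tending to $e^{-1}$. So $\nu(\mathbb P_n^\#)\ge1/40$ with probability tending to one, and the bootstrap fails.

Now let $P_n\to P_0$ in Hellinger distance, with $P_0$ arbitrary. Choose a finite set $S$ of atoms carrying all but $0.01$ of the atomic mass of $P_0$. With probability tending to one, the atoms of $P_n$ outside $S$ have total mass below $0.1$, and so do the tied observations outside $S$.

If the $j$th term is nonzero at $\mathbb P_n$, then $1/n\le1.2a_j$, so $m_{\mathbb P_n}(2a_j)$ counts only tied observations. Hence all terms beyond a fixed $J$ vanish at both $P_n$ and $\mathbb P_n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the remaining terms eventually involve only the finitely many points with $P_0\{x\}\ge a_J/2$. They are a fixed smooth function of the masses of these points. The multinomial delta method then gives a normal limit depending only on $P_0$. So $\nu(\mathbb P_n)$ is Hellinger-regular at every $P_0$.

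## 3. Proofs: single coordinates

In this section we suppress $t$, and suprema run over both $t$ and $P$. Let $B_n\nu(P)=E_P\nu(\mathbb P_n)$. Write the Hoeffding decomposition as
$$\nu(\mathbb P_n)=B_n\nu(P)+\mathbb P_ng_n+R_n ,$$
where $g_n=g_{n,P}\in L_2^0(P)$, $|g_n|\le2n$, and $R_n$ is orthogonal to all additive functions of the sample. Put
$$\rho_n=\sup\|R_n\|_2,\qquad r_n=\sup\|\nu(\mathbb P_n)-\nu(P)\|_2 .$$
Then $r_n\le b_n+\rho_n+n^{-1/2}\sup\|g_n\|_P$.

The functional $B_m\nu$ is the bagged functional studied by Buja and Stuetzle (2016). Our recursions follow the pattern of the inverse theorems for Bernstein polynomials (Berens and Lorentz, 1972).

**Lemma 3.1.** *For $m\le n$, $h\in\mathcal H_P(n^{-1/2})$, $d\in L_2^0(P)$ and $0<\eta\le1$,*
$$\rho_n\le b_m+\frac mn(r_m+r_n), \tag{3.1}$$
$$|\nu(P_h)-\nu(P)-P(hg_n)|\le2b_n+\rho_n, \tag{3.2}$$
$$\sup_{f\in\mathcal H_P(\eta)}|P(fd)|\ge\eta\|d\|_P/\sqrt2 . \tag{3.3}$$

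**Proof.** Let $I_1,\dots,I_m$ be independent uniform indices, and put $F_I=\nu(m^{-1}\sum_j\delta_{X_{I_j}})$. Then $E_IF_I=B_m\nu(\mathbb P_n)$ is within $b_m$ of $\nu(\mathbb P_n)$.

For fixed $I$, averaging $F_I$ over permutations of the sample gives a U-statistic of order $k\le m$. The squared norm of its $j$th Hoeffding component is that of the symmetrized kernel times $\binom kj/\binom nj\le(m/n)^j$. So its components of order at least two have total norm at most $(m/n)\|F_I-\nu(P)\|_2$. Average over $I$, and note that $(E|F_I-\nu(P)|^2)^{1/2}\le r_m+r_n$. This gives (3.1).

With $L=\prod_i(1+h(X_i))$,
$$B_n\nu(P_h)-B_n\nu(P)-P(hg_n)=E_P\Big[R_n\Big(L-1-\sum_ih(X_i)\Big)\Big].$$
The factor in parentheses has second moment at most $e-2<1$. This gives (3.2).

For (3.3), let $d'$ be whichever of $d^+$ and $d^-$ has the larger norm, and take $f=\eta(d'-Pd')/\|d'\|_P$. ∎

**Lemma 3.2.** *If $\mathbb Y_n$ is tight uniformly in $(n,t,P)$, then all its moments are bounded uniformly.*

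**Proof.** Choose $c\ge1$ with $\Pr(|\mathbb Y_n|>c)\le1/8$ for all $n,t,P$. For $m\le n$, put $V=\Pr_I(|F_I-\nu(P)|>2c/\sqrt m)$. Then $EV\le1/4$, while $V\ge7/8$ whenever $|\nu(\mathbb P_n)-\nu(P)|>3c/\sqrt m$. Also $V$ is a U-statistic of order $m$ with kernel in $[0,1]$. By Hoeffding's (1963) inequality for U-statistics,
$$\Pr\big(|\mathbb Y_n|>3c\sqrt{n/m}\big)\le\exp(-\lfloor n/m\rfloor/2).$$
Since $|\mathbb Y_n|\le2\sqrt n$, the tails are uniformly subgaussian. ∎

**Proposition 3.1.** *Part* (i) *of definition 1.1, with uniformly square integrable $\psi$, is equivalent to* (B) *and* (D). *In that case*
$$\sup\|\mathbb Y_n-\mathbb X_n\psi\|_2\to0,\qquad\sup\|g_n-\psi\|_P\to0. \tag{3.4}$$

**Proof.** Assume (B) and (D). By (3.3) and the boundedness of $\nu$, $\sup\|\psi\|_P<\infty$. By (3.2) and (3.3),
$$\|g_n-\psi\|_P\le\sqrt{2n}\,\rho_n+o(1). \tag{a}$$
Hence $\sqrt n\,r_n\le C+3\sqrt n\,\rho_n$. Insert (3.1) with $m=\lceil n/100\rceil$. For large $n$ this gives
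$$\sqrt n\,r_n\le C'+\tfrac12\sqrt m\,r_m ,$$
so $r_n=O(n^{-1/2})$. Now (3.1) with $m=\lceil\varepsilon n\rceil$, for arbitrary $\varepsilon>0$, shows that $\sqrt n\,\rho_n\to0$. Together with (a), this proves (3.4). Since $|g_n|\le2n$, the functions $\psi$ are uniformly square integrable.

Conversely, assume (i). The squares of $\mathbb Y_n$ are uniformly integrable by lemma 3.2. So are those of $\mathbb X_n\psi$, because $\psi$ is a bounded function plus one of small norm. Thus the remainder tends to $0$ in $L_2$, uniformly. Its three orthogonal components give (B), $\sup\|g_n-\psi\|_P\to0$ and $\sqrt n\,\rho_n\to0$. Then (3.2) gives (D). ∎

**Proof of theorem 1.2.** Put $\kappa=(2\alpha-1)/(2\alpha+1)$, so that $\alpha(1-\kappa)=(1+\kappa)/2$. Suppose $r_n=O(n^{-\theta})$ for some $\theta\in[0,\frac12]$. This is true for $\theta=0$. By (3.1) with $m=\lceil n^{1-\kappa}\rceil$,
$$b_n+\rho_n=O(n^{-\theta-\kappa/2}).$$
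By (3.2) and (3.3), for $n\le n'\le2n$,
$$\sup\|g_{n'}-g_n\|_P=O(n^{1/2-\theta-\kappa/2}).$$
If $\theta+\kappa/2\le\frac12$, summing over dyadic $n$ gives $r_n=O(n^{-\theta-\kappa/4})$, and we repeat the argument. After finitely many steps $\theta+\kappa/2>\frac12$. Then $g_n$ converges uniformly in $L_2(P)$ to some $\psi$, and $r_n=O(n^{-1/2})$. One more step, with $\theta=\frac12$, gives the stated rate, and (3.2) gives (D). The last assertion follows from theorem 1.1, which is proved below. ∎

**Proof of theorem 1.3.** Each $\mathbb Y_n$ is bounded, so uniform convergence implies uniform tightness. By lemma 3.2, $\beta_n=\sqrt n(B_n\nu-\nu)$ converges uniformly to a bounded function $\beta$. In particular $\nu$ is a uniform limit of the $B_n\nu$. So $\nu$ and $\beta$ are continuous on each simplex of measures with a given finite support.

Fix $P\in\mathbf M_0$. Let $P^{(0)}=P$, and let $P^{(j+1)}$ be the empirical measure of $n$ draws from $P^{(j)}$. This is a martingale with $E|P^{(j)}-P|^2\le j/n$ in the Euclidean norm. For $k=\lceil n^{3/4}\rceil$,
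$$E\nu(P^{(k)})-\nu(P)=n^{-1/2}\sum_{j<k}E\beta_n(P^{(j)})=n^{1/4}(\beta(P)+o(1)).$$
The left side is bounded, so $\beta=0$ on $\mathbf M_0$. For any $P$, $\beta_n(\mathbb P_N)\to\beta_n(P)$ in probability as $N\to\infty$. Hence (B) holds, and (3.1) gives $\sqrt n\,\rho_n\to0$.

Let $\omega_n$ be the largest change in $\nu(\mathbb P_n)$ caused by replacing one observation. Coupling two resamples of size $m$ gives $\omega_n\le2b_m+(m/n)\omega_m$. With $m=\lceil n/4\rceil$, this implies $\omega_n=o(n^{-1/2})$. Hence $|g_n|\le n\omega_n=o(\sqrt n)$, and Lindeberg's theorem applies to $\mathbb X_ng_n$. ∎

## 4. Proofs: the maximal inequality

Throughout this section we assume (B), (D), and (1.1) for $\mathbf M_0$. Let $U$ be any collection of the functionals $\nu_t$ and $\nu_s-\nu_t$. Let $\|\cdot\|_U$ be the corresponding supremum, so that $\|\cdot\|_U\le2\|\cdot\|_T$. Put
$$w_U(Q)=E\|Z_Q\|_U,\qquad a_n=\sup_PE\|\nu(\mathbb P_n)-\nu(P)\|_T,$$
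$$\bar a(x)=\sup_{k\ge x}a_k,\qquad \bar b(x)=\sup_{k\ge x}b_k .$$
The function $w_U$ is bounded on $\mathbf M_0$. No constant or $O$ term below depends on $P$ or $U$.

Since $\|\nu(P)-\nu(Q)\|_T\le2b_m+2m\|P-Q\|_{TV}$ for every $m$, we have
$$\|\nu(P)-\nu(Q)\|_T\le C\|P-Q\|_{TV}^{1/3}. \tag{4.1}$$

The first lemma is Pisier's rotation argument.

**Lemma 4.1.** *Fix points $x_i$ and nonnegative $\Lambda$-Lipschitz functions $\sigma_i$, not all zero, each either constant or bounded away from $0$. For independent standard normal $\gamma_i$, put $S=\sum_i\sigma_i(\gamma_i)^2$ and $Q=S^{-1}\sum_i\sigma_i(\gamma_i)^2\delta_{x_i}$. Then*
$$E\|\nu(Q)-E\nu(Q)\|_U\le\pi\Lambda\,E[S^{-1/2}w_U(Q)].$$

**Proof.** We may assume that $U$ is finite. Let $\gamma'$ be an independent copy of $\gamma$, and put $\gamma(\theta)=\gamma\sin\theta+\gamma'\cos\theta$ for $0\le\theta\le\pi/2$. By (D), $\nu(Q)$ is Lipschitz along this path, with derivative almost everywhere
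$$2S^{-1}\sum_i\sigma_i\sigma_i'\,\dot\gamma_i(\theta)\,\psi_{\cdot,Q}(x_i).$$
Given $\gamma(\theta)$, the vector $\dot\gamma(\theta)$ is standard normal. So the derivative is conditionally Gaussian, with covariance at most $4\Lambda^2/S$ times that of $Z_Q$. Its conditional expected norm is therefore at most $2\Lambda S^{-1/2}w_U(Q)$. Integrate over $\theta$ and apply Jensen's inequality. ∎

**Lemma 4.2.** $a_n=O(n^{-1/8})$.

**Proof.** Apply lemma 4.1 to $2n$ iid points, with $K=n^{3/8}$ and $\sigma_i(x)=1\wedge(K^{-1}\vee(1+Kx))$. Here $ES^{-1/2}=O(n^{-1/2})$. Let $\mathbb P^+$ and $\mathbb P^-$ be the empirical measures of the points with $\gamma_i>0$ and with $\gamma_i\le0$. The measures $Q(\pm\gamma)$ are within expected total variation $O(1/K)$ of $\mathbb P^\pm$. Hence, by (4.1),
$$E\|\nu(\mathbb P^+)-\nu(\mathbb P^-)\|_T=O(Kn^{-1/2}+K^{-1/3})=O(n^{-1/8}).$$
Given the signs, the two samples are independent. By Jensen's inequality and (B), we may replace $\nu(\mathbb P^-)$ by $\nu(P)$. Finally, $\mathbb P^+$ can be coupled with $\mathbb P_n$ within expected total variation $O(n^{-1/2})$, and (4.1) finishes the proof. ∎

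A *weight* is a nonnegative random variable with mean $1$ and finite variance. Given a weight $V$, attach iid copies $V_i$ to the observations, independently of the sample, and put
$$Q_V=\sum_iV_i\delta_{X_i}\Big/\sum_iV_i,\qquad R(V)=\nu(Q_V).$$
If all $V_i$ vanish, let $Q_V$ be a fixed point mass. Variables defined on a common probability space are copied jointly. The $O(1/n)$ terms below may depend on the laws of the weights.

Suppose that, given $V$, the variable $NV'$ is Poisson with mean $NV$. Given the sample, the $V_i$, and $k=N\sum_iV_i'>0$, the measure $Q_{V'}$ is the empirical measure of $k$ draws from $Q_V$. Also $k\ge Nn/2$ except with probability $O(1/n)$. Thus
$$E\|R(V')-R(V)\|_T\le\bar a(Nn/2)+O(1/n). \tag{4.2}$$
Let $\xi$ be a further variable. If $V'$ is Poisson with mean $V$ given $(V,\xi)$, then in the same way
$$E\big\|E[R(V')-R(V)\mid (X_i,V_i,\xi_i)_{i\le n}]\big\|_T\le\bar b(n/2)+O(1/n). \tag{4.3}$$

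The next lemma bounds the effect of exchanging positive integer weights.

**Lemma 4.3.** *Let $(V,V')$ be an exchangeable pair of integer-valued weights with marginal law $\mu$, and put $m_k=\Pr(V=k\ne V')$. Suppose that*

(i) *$m_0=0$, and for $k\ge1$, $m_k\le1/k!$ and $m_k<\mu(k)$;*

(ii) *$(k!\,\mu(k))^{1/k}\to\infty$.*

*Then for each sufficiently large $N$ there are a weight $W$ and a constant $C$ such that*
$$E\|R(V)-R(V')\|_U\le4\sum_{i\ge0}\bar a(2^{i-1}Nn)+Cn^{-1/2}Ew_U(Q_W)+O(1/n).$$

**Proof.** *Step 1: continuous weights.* Run a Galton–Watson process $(\zeta_i)$ with Poisson(2) offspring, where $\zeta_0$ is Poisson with mean $NV$. The weights $\zeta_i/(2^iN)$ form an $L_2$-bounded martingale. Let $W$ be its limit, and let $\kappa_k$ be the law of $W$ given $V=k$. Then $\kappa_k$ is the $k$-fold convolution of $\kappa_1$, which has mean $1$ and variance $2/N$.

By Doob's inequality, the total weight stays above $n/2$ in all generations, except with probability $O(1/n)$. On that event, sum the argument for (4.2) over generations, and use (4.1) to pass to the limit:
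$$E\|R(V)-R(W)\|_T\le\sum_{i\ge0}\bar a(2^{i-1}Nn)+O(1/n). \tag{a}$$
This bound depends only on the joint law of $(V,W)$.

For the process started from one individual, $\lim2^{-i}\zeta_i$ has a continuous, strictly positive density on $(0,\infty)$ (Dubuc, 1971; see also Athreya and Ney, 1972). So on every compact subset of $(0,\infty)$, $\kappa_1$ dominates a positive multiple of Lebesgue measure.

It follows that, for some $c>0$, $\kappa_k$ dominates $c^k$ times Lebesgue measure on $[k,k+1]$. To see this, take the first $k-1$ summands in $[\frac12,\frac32]$, keeping each partial sum within $\frac12$ of its mean, and take the last summand in $[\frac12,\frac52]$.

*Step 2: a regular component.* By (i) and (ii), $\vartheta=\sup_{k\ge1}m_k/\mu(k)<1$. Take $N$ so large that $\kappa_1[\frac12,\infty)>\vartheta$. Next choose $k_0\ge2$ such that $\mu(k)c^k\ge1/\Gamma(k)$ for $k\ge k_0$. Then choose $b>k_0$ such that $\kappa_k[\frac12,b]\ge\vartheta$ for $1\le k<k_0$. Put $\lambda_0=0$ and
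$$\lambda_k=\mu(k)\,\kappa_k|_{[1/2,\,b]}\quad(1\le k<k_0),\qquad \lambda_k(dy)=1_{[k,k+1]}(y)\,\frac{dy}{\Gamma(y)}\quad(k\ge k_0).$$
Then $\lambda_k\le\mu(k)\kappa_k$, and the mass $e_k$ of $\lambda_k$ is at least $m_k$.

Let $\lambda$ be $\sum_k\lambda_k$ normalized to mass $1$. We claim that $\lambda$ is the law of $\sigma(\gamma)^2$, with $\gamma$ standard normal and $\sigma\ge2^{-1/2}$ increasing and Lipschitz. The law of $\sqrt y$ under $\lambda$ dominates a density that is bounded below on compact subsets of $[2^{-1/2},\infty)$. So its quantile transform $\sigma$ is Lipschitz on each half-line $(-\infty,x]$.

For large $s$, this law has density $e^{-v(s)}$ proportional to $s/\Gamma(s^2)$, with $v(s)\sim2s^2\log s$ and $v'(s)\sim4s\log s$. Comparing its tail with the normal tail gives $\sigma'(x)\sim\sqrt{2v(s)}/v'(s)\to0$, where $s=\sigma(x)$. This proves the claim.

*Step 3: coupling.* Form an event $\mathcal E$ by adding to $\{V\ne V'\}$, for each $k$, a part of $\{V=V'=k\}$ of probability $e_k-m_k$. By exchangeability,
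$$\Pr(\mathcal E,V=k)=\Pr(\mathcal E,V'=k)=e_k .$$
On $\mathcal E$, draw $W$ from $\lambda_V/e_V$ and $W'$ from $\lambda_{V'}/e_{V'}$. Off $\mathcal E$, where $V=V'=k$, draw $W=W'$ from the normalization of $\mu(k)\kappa_k-\lambda_k$. Then (a) holds for both $(V,W)$ and $(V',W')$.

Condition on the sample, on the set of indices at which $\mathcal E$ occurs, and on the $W_i$ outside that set. On that set the $W_i$ are iid $\lambda$, and so are the $W_i'$. Thus $R(W)$ and $R(W')$ have the same conditional law, and lemma 4.1 applies to each. Here $S\ge1/2$ whenever the set is nonempty, and $\Pr(S<n/2)=O(1/n)$. Hence
$$E\|R(W)-R(W')\|_U\le Cn^{-1/2}Ew_U(Q_W)+O(1/n).$$
Combining this with (a) proves the lemma. ∎

**Proposition 4.1.** *There is an absolute constant $C_0$ with the following property. For each $\varepsilon>0$ there are numbers $N_i\ge1$ with $\sum_iN_i^{-1/8}\le\varepsilon$, weights $W^1,\dots,W^J$, and a constant $C$ such that, for all $n$, $P$ and $U$,*
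$$E\|\nu(\mathbb P_n)-\nu(P)\|_U\le C_0\sum_i\bar a(N_in)+C\Big\{\bar b(n/2)+\frac1n+\frac1{\sqrt n}\sum_{j=1}^JEw_U(Q_{W^j})\Big\}.$$

**Proof.** We construct a mark $\xi\in\{0,1\}$ with $\Pr(\xi=1)=p$, and a chain of weights
$$1,\ V^0,\ \tilde V^1,\ V^1,\ \dots,\ \tilde V^J,\ V^J,\ V^{J+1},$$
such that $V^{J+1}=0$ whenever $\xi=1$. Here $p\le\frac12$ is an absolute constant with $1/p$ an integer, to be chosen below. Fix an integer $M\ge2$.

*First step.* Let $MV^0$ be Poisson with mean $M$. Since $\Pr(V^0\le1)\ge\frac12$, we can define $\xi$ so that $\xi=1$ implies $V^0\le1$.

*Round $j$.* Suppose that $\xi=1$ implies $V^{j-1}\le1$. Given everything constructed so far, let $\tilde V^j$ be Poisson with mean $V^{j-1}$, and call its law $\mu_j$. We shall rearrange $\tilde V^j$ into a weight $V^j$ with the same law, the same zero set, and $V^j\le1$ on $\{\xi=1\}$.

In each round a marked individual survives with probability at most $1-e^{-1}<2/3$. So
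$$p_j:=\Pr(\xi=1,\tilde V^j>0)\le p(2/3)^j . \tag{a}$$
Since the rearrangements preserve laws, $(\mu_j)$ evolves as a Galton–Watson process with Poisson(1) offspring. Started from one individual, such a process has size one at time $j$ with probability $q_1\cdots q_j$, where $q_i\uparrow1$ is its probability of extinction by time $i$. Jensen's inequality for the size-biased law gives
$$\mu_1(1)=E[V^0e^{-V^0}]\ge\exp(-E(V^0)^2)\ge e^{-2}.$$
Hence, for an absolute constant $c_0>0$,
$$\mu_j(1)\ge c_0(3/4)^j . \tag{b}$$
Choose $p<c_0$. Then $p_j<\mu_j(1)$.

Consequently $\{\xi=0,\tilde V^j=1\}$ has strictly larger probability than $G=\{\xi=1,\tilde V^j\ge2\}$. Choose a subevent $G'$ of the former with $\Pr(G')=\Pr(G)$. On $G$, put $V^j=1$. On $G'$, draw $V^j$ from the law of $\tilde V^j$ given $G$. Elsewhere, put $V^j=\tilde V^j$. This completes round $j$.

The pair $(\tilde V^j,V^j)$ is exchangeable and satisfies the hypotheses of lemma 4.3:

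- We have $m_0=0$, and $m_k\le1/k!$ because marked individuals had $V^{j-1}\le1$.
- We have $m_k<\mu_j(k)$. For $k=1$ this follows from the strict inequality above. For $k\ge2$ it holds because individuals with $V^{j-1}>1$ exist and are unmarked.
- The quantity $k!\,\mu_j(k)=E[(V^{j-1})^k\exp(-V^{j-1})]$ grows faster than any exponential, because $V^{j-1}$ is unbounded.

*Last step.* Choose $J$ with $(8/9)^J\le e^{-M}$. Marked individuals have $V^J\in\{0,1\}$. By (a) and (b),
$$\Pr(\xi=1\mid V^J=1)\le e^{-M}.$$
So we can define $V^{J+1}$ such that $MV^{J+1}$ is Poisson with mean $MV^J$ given $V^J$, and $V^{J+1}=0$ on $\{\xi=1\}$.

*Telescoping.* Note that $R(1)=\nu(\mathbb P_n)$. Take conditional expectations along the chain, given $(X_i,\xi_i)_{i\le n}$. Apply (4.2) to the first and last steps, (4.3) to each passage from $V^{j-1}$ to $\tilde V^j$, and lemma 4.3, with a common large $N$, to each rearrangement. We obtain
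$$E\big\|\nu(\mathbb P_n)-E[R(V^{J+1})\mid(X_i,\xi_i)_{i\le n}]\big\|_U\le\Delta,$$
where
$$\Delta=4\bar a(Mn/2)+4J\sum_{i\ge0}\bar a(2^{i-1}Nn)+C\Big\{\bar b(n/2)+\frac1n+\frac1{\sqrt n}\sum_jEw_U(Q_{W^j})\Big\}.$$
The conditional expectation does not depend on the marked observations. So replacing them by independent copies changes $\nu(\mathbb P_n)$ by at most $2\Delta$ in expected norm.

Assign the indices independently and uniformly to $1/p$ groups, and replace the groups one at a time. This shows that the values of $\nu$ at two independent samples differ by at most $2\Delta/p$ in expected norm. By Jensen's inequality,
$$E\|\nu(\mathbb P_n)-\nu(P)\|_U\le2\Delta/p+2b_n .$$
Let the $N_i$ list $M/2$ once and each $2^{i-1}N$ exactly $J$ times. Choosing first $M$ and then $N$ large makes $\sum_iN_i^{-1/8}\le\varepsilon$. ∎

**Corollary 4.1.** $a_n=O(n^{-1/2})$.

**Proof.** For $\delta>0$ let $\varphi(x)=x^{-1/2}+\delta x^{-1/8}$. By lemma 4.2, $D=\sup_na_n/\varphi(n)$ is finite. Also $\bar a(Nn)\le DN^{-1/8}\varphi(n)$ for $N\ge1$. Proposition 4.1, with $\varepsilon=1/(2C_0)$, gives $D\le D/2+C'$, where $C'$ does not depend on $\delta$. Let $\delta\downarrow0$. ∎

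## 5. Proofs: equicontinuity

We keep the assumptions of section 4. To use proposition 4.1 for increments, we must compare $\tau_P$ with $\tau_Q$ for $Q=Q_W$. The next lemma is a form of the sampling lemma for the cut norm (Frieze and Kannan, 1999; Alon et al., 2003). We include a proof.

**Lemma 5.1.** *Fix a weight $W$, an integer $k$, and $\eta>0$. Let $Q=Q_W$, and let $G\subset A^k$ be measurable. On an event whose probability tends to one uniformly in $(P,G)$, the following holds. For every $f\in\mathcal H_Q(\eta)$ with $|f|\le\frac12$, there is $h\in\mathcal H_P(2\eta)$ with*
$$|Q_f^k(G)-P_h^k(G)|\le\tfrac14 .$$

**Proof.** For a kernel $K$ on $A^k$, put
$$\|K\|_{\square,P}=\sup_{|f_j|\le1}P^k(K\cdot f_1\otimes\cdots\otimes f_k).$$
For a finite partition $\Pi$ of $A$, let $K_\Pi$ be the conditional mean of $1_G$ under $P^k$ given the product partition. Put $\Delta=1_G-K_\Pi$, so that $|\Delta|\le1$.

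If $\|\Delta\|_{\square,P}>\zeta$, refine $\Pi$ by $k$ sign functions that witness this. The refinement increases $P^k(K_\Pi^2)$ by at least $\zeta^2$. Hence $\|\Delta\|_{\square,P}\le\zeta$ for some $\Pi$ whose size is bounded in terms of $k$ and $\zeta$.

We claim that, uniformly,
$$E\|\Delta\|_{\square,\mathbb P_n}\le\zeta+o(1). \tag{a}$$
Define the cut norm in the same way for any product of probability measures. With the other factors fixed, it is the supremum of the means of $x\mapsto|\langle\Delta(x,\cdot),F\rangle|$, where $F$ ranges over a subset of the unit ball of a Hilbert space. By symmetrization and contraction, replacing one factor $P$ by the empirical measure of $l$ independent observations raises its expectation by at most $2/\sqrt l$.

So for $k$ independent samples of size $l=\lfloor n/k\rfloor$, the expected cut norm is at most $\zeta+2k/\sqrt l$. An average over distinct indices is an average of such block products over permutations of the sample. Repeated indices contribute at most $k^2/n$. This proves (a).

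Given $f$, let $\tilde f$ be its $Q$-average on each cell of $\Pi$, and put $h=\tilde f-P\tilde f$. The quantity $d=\sum_{D\in\Pi}|Q(D)-P(D)|$ tends to $0$ in probability, uniformly. We have
$$|h|\le1,\qquad\|h\|_P^2\le\eta^2+d/4,\qquad\sum_{D\in\Pi}|Q_f(D)-P_h(D)|\le2d .$$
Thus $h\in\mathcal H_P(2\eta)$ when $d$ is small. Moreover,
$$|Q_f^k(K_\Pi)-P_h^k(K_\Pi)|\le2kd,\qquad|P_h^k(\Delta)|\le2^k\zeta .$$
When $\sum_iW_i\ge n/2$, truncating the weights at $\Lambda$ gives
$$|Q_f^k(\Delta)|\le(3\Lambda)^k\|\Delta\|_{\square,\mathbb P_n}+\frac{3k}n\sum_iW_i1_{[W_i>\Lambda]} .$$
Choose $\Lambda$ large and then $\zeta$ small, and apply (a) and Markov's inequality. ∎

**Lemma 5.2.** *For each weight $W$ and each $\varepsilon>0$, with probability tending to one uniformly in $P$,*
$$\tau_{Q_W}(s,t)\le2\tau_P(s,t)+6\varepsilon\quad\text{for all }s,t .$$

**Proof.** For $u=(s,t)$, write $\nu_u=\nu_s-\nu_t$ and $\psi_u=\psi_s-\psi_t$. By (3.4), there is a constant $K$ with the following property. For all $Q$ and $u$, some $\phi\in L_2^0(Q)$ satisfies
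$$\|\phi\|_Q\le1,\qquad|\phi|\le K,\qquad Q(\phi\,\psi_{u,Q})\ge\tau_Q(u)-\varepsilon .$$
Indeed, take $\phi=0$ if $\tau_Q(u)\le\varepsilon$, and otherwise normalize $g_m$ for a fixed large $m$.

Choose $\eta\le1/(2K)$ so that the remainder in (D) for each $\nu_u$ is at most $\varepsilon\eta$ on $\mathcal H(2\eta)$. By corollary 4.1, choose $k$ so that, under every law $P'$,
$$\Pr\Big(\sup_u|\nu_u(\mathbb P_k)-\nu_u(P')|>\varepsilon\eta\Big)\le\tfrac14 . \tag{a}$$
Let $G\subset A^k$ be the set of samples for which
$$\nu_u(\mathbb P_k)>\nu_u(P)+2\eta\,\tau_P(u)+2\varepsilon\eta\quad\text{for some }u .$$
By (D) and (a), $P_h^k(G)\le\frac14$ for every $h\in\mathcal H_P(2\eta)$.

Let $Q=Q_W$. On the event of lemma 5.1, $Q_{\eta\phi}^k(G)\le\frac12$ for every $\phi$ as above. Applying (a) with $P'=Q_{\eta\phi}$, we find a sample outside $G$ that avoids the event in (a). Hence
$$\nu_u(Q_{\eta\phi})\le\nu_u(P)+2\eta\,\tau_P(u)+3\varepsilon\eta . \tag{b}$$

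Next, $\|\nu(Q)-\nu(P)\|_T\to0$ in probability, uniformly. To see this, note that a fixed number of draws from $Q$ have distinct indices with probability tending to one. They are then iid $P$, so corollary 4.1 applies under both $Q$ and $P$. With probability tending to one, (D) therefore gives
$$\nu_u(Q_{\eta\phi})\ge\nu_u(Q)+\eta\,\tau_Q(u)-2\varepsilon\eta\ge\nu_u(P)+\eta\,\tau_Q(u)-3\varepsilon\eta . \tag{c}$$
Compare (b) and (c). ∎

**Proof of theorem 1.1.** If $\nu$ obeys the delta method uniformly, then (B) and (D) follow from proposition 3.1, and (G) is part of (ii).

Now assume (B) and (D). Then (i) holds by proposition 3.1. If $E\|\mathbb Y_n\|_T$ is uniformly bounded, Fatou's lemma on finite subsets of $T$ gives (1.1). The converse is corollary 4.1. It remains to derive (ii) from (G).

By (3.4), $c_P(s,t)$ is the limit of $m\operatorname{Cov}_P(\nu_s(\mathbb P_m),\nu_t(\mathbb P_m))$, uniformly in $(s,t,P)$. The latter is the integral of a bounded kernel with respect to $P^{2m}$. This has two consequences:

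(a) $c_P$ is continuous in $P$ for total variation, uniformly in $(s,t)$.

(b) $c_{\mathbb P_n}(s,t)-c_P(s,t)\to0$ in probability, uniformly in $(s,t,P)$.

By (b), on each finite subset of $T$, $Z_P$ is a limit in law of processes $Z_Q$ with $Q\in\mathbf M_0$. Hence (1.1) and (1.2) extend to $\mathbf M$. By Sudakov's inequality, $(T,\tau_P)$ has $\delta$-nets whose size is bounded uniformly in $P$.

Let $\omega(\delta)$ be the supremum in (1.2) for $\mathbf M_0$. Apply proposition 4.1 with $U=\{\nu_s-\nu_t:\tau_P(s,t)\le\delta\}$. By lemma 5.2, $Ew_U(Q_{W^j})\le\omega(3\delta)+o(1)$, uniformly in $P$. By corollary 4.1, $\bar a(x)\le Dx^{-1/2}$ for some $D$. Using (B), we obtain
$$\limsup_n\ \sup_PE\sup_{\tau_P(s,t)\le\delta}|\mathbb Y_n(s)-\mathbb Y_n(t)|\le C_0D\varepsilon+CJ\,\omega(3\delta).$$
Let $\delta\downarrow0$ and then $\varepsilon\downarrow0$. This shows that $\mathbb Y_n$ is asymptotically equicontinuous, uniformly in $P$.

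Thus both $\mathbb Y_n$ and $Z_P$ are uniformly approximated by their values on a net of bounded size. On such nets, (i) and Lindeberg's theorem give uniform convergence in law. Hence (ii) holds. ∎

**Proof of corollary 1.1.** Apply (ii) at $Q=P_n$, or at $Q=\mathbb P_n$ with sample size $m$. It then suffices to compare $Z_Q$ with $Z_P$, where $P=P_0$ in the first case. We have $\tau_Q\le2\tau_P+o(1)$ uniformly on $T\times T$. This follows from (a) of the preceding proof in the first case. In the second case it holds in probability, by lemma 5.2 with $W=1$. So by (1.2), both processes are approximated by their values on a $\tau_P$-net of bounded size. On this net their covariances merge, by (a) or (b). ∎
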